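# A Short Proof of the Agnostic Federated Learning Bound, with the Sharp Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Mohri, Sivek and Suresh (2019) is a Rademacher complexity bound that holds uniformly over a set of mixture weights. It contains a term $M\epsilon$, where $M$ bounds the loss and $\epsilon$ is the radius of a cover. We show that the statement is false as printed: in general, this term must be $\frac32M\epsilon$. We give a short proof with that optimal constant, leaving all hypotheses and all other terms unchanged. The proof takes the union bound at suitably chosen minimizers instead of the points of the cover, after which a single chain of inequalities handles every mixture weight. It recovers the printed inequality whenever no domain has a generalization gap larger than $M/2$. The published bounds on the agnostic loss follow exactly as stated.

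## 1. Motivation

In *agnostic federated learning* (AFL), a model is trained on samples from $p$ domains and must perform well on any mixture of them with weight $\lambda$ in a set $\Lambda$. The training algorithm selects $\lambda$ from the data, so it needs a guarantee valid for all $\lambda$ at once. The guarantee should also be expressed through the complexity and skewness of the selected $\lambda$, since these suggest the regularizer. This is the purpose of the main theorem of Mohri, Sivek and Suresh (2019, Theorem 2 of the arXiv version), hereafter MSS.

Their proof establishes the bound at each point $c$ of a cover of $\Lambda$, and then compares the expected loss at $\lambda$ with that at a nearby $c$. However, the empirical loss, the complexity and the skewness also change between $c$ and $\lambda$, and these changes are not accounted for. Estimating them one at a time lengthens the proof and adds new terms to the bound.

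We avoid these estimates. Let $B(u)$ be the classical bound for a fixed weight vector $u$. We apply that bound at a minimizer of
$$u\mapsto B(u)+M\|u-c\|_1 .$$
Minimality then does the comparison with $B(\lambda)$, and no Lipschitz estimate for the complexity or the skewness is needed.

The result differs from the printed theorem by the factor $\frac32$ in front of $M\epsilon$. We do not prove the printed statement in general, because it is false. We prove instead that $\frac32$ is the smallest valid factor.

Section 2 discusses earlier work. Section 3 fixes the notation and states the counterexample, which is proved in Appendix A. Section 4 contains the whole proof of the learning bound and does not depend on the counterexample. Section 5 gives a brief proof of the other theorem of MSS, on the convergence of their algorithm.

## 2. Related work

For a fixed weight vector, the bound follows from symmetrization and the inequality of McDiarmid (1989), as in Koltchinskii and Panchenko (2002) and Bartlett and Mendelson (2002). MSS adapted that argument to mixtures, and we reproduce it without any claim of novelty. Some such step is unavoidable, since for $p=1$ the theorem is the classical Rademacher bound. Our simplification concerns the passage from one weight to all weights.

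Later work uses the result in forms that avoid this passage. Mansour et al. (2020) use it for a fixed mixture. Carranza and Athey (2024) prove a related bound in terms of the largest skewness over $\Lambda$.

The closest result we know with weight-dependent terms is Theorem 3 of Awasthi, Cortes and Mohri (2023). It holds uniformly over sample weights $\mathsf q$ near a reference $\mathsf p^0$, for losses in $[0,1]$. The price of uniformity there includes a term $5\|\mathsf q-\mathsf p^0\|_1$, an enlarged deviation term and an iterated logarithm. For normalized weights, our argument with one reference point gives the coefficient $\frac32$ and needs neither of the other two corrections.

The minimum we use is a $K$-functional in the sense of interpolation theory. Splitting a weight vector into a part controlled by concentration and a part controlled by its $\ell_1$ norm is a known device: see Montgomery-Smith (1990) and Dilworth and Montgomery-Smith (1993), who use it for the tails of Rademacher series. We use it to obtain uniformity in the weights. The monotonicity in our proof is an elementary case of the contraction principle (Ledoux and Talagrand, 1991, Chapter 4). We know of no earlier counterexample to the printed bound.

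## 3. Learning scenario

### 3.1 Definitions

Let $\mathcal H$ be a set of hypotheses $h\colon\mathcal X\to\Delta_{\mathcal Y}$ and let $\ell$ be a loss with values in $[0,M]$. For $z=(x,y)$, write $g_h(z)=\ell(h(x),y)$, and let $\mathcal L_{\mathcal D}(h)=\mathbb E_{z\sim\mathcal D}[g_h(z)]$. As usual, suprema over $\mathcal H$ are assumed to be measurable.

For each $k\in[p]$, the learner observes $z_{k,1},\dots,z_{k,m_k}$ drawn from $\mathcal D_k$, with empirical distribution $\widehat{\mathcal D}_k$. All $m=\sum_km_k$ points are independent. For $\lambda$ in the simplex $\Delta_p$, set
$$\mathcal D_\lambda=\sum_k\lambda_k\mathcal D_k,\qquad \overline{\mathcal D}_\lambda=\sum_k\lambda_k\widehat{\mathcal D}_k .$$

We define the *weighted Rademacher complexity* for every $u\in\mathbb R^p$ by
$$\mathfrak R(u)=\mathbb E\Big[\sup_{h\in\mathcal H}\sum_{k,i}\frac{u_k}{m_k}\,\sigma_{k,i}\,g_h(z_{k,i})\Big],$$
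where the $\sigma_{k,i}$ are independent uniform signs and the expectation is over both the signs and the sample. On the simplex, this is the quantity $\mathfrak R_{\mathbf m}(\mathcal G,\lambda)$ of MSS. With $\overline{\mathbf m}=(m_k/m)_k$, the *skewness* is
$$\mathfrak s(\lambda\,\|\,\overline{\mathbf m})=1+\chi^2(\lambda\,\|\,\overline{\mathbf m})=m\sum_k\frac{\lambda_k^2}{m_k}.$$
Finally, for a nonempty $\Lambda\subseteq\Delta_p$, let $\Lambda_\epsilon\subseteq\Delta_p$ be a smallest $\epsilon$-cover of $\Lambda$ in $\ell_1$ distance.

### 3.2 Comparison with the printed statement

Consider the assertion that, with probability at least $1-\delta$, for all $h\in\mathcal H$ and $\lambda\in\Lambda$,
$$\mathcal L_{\mathcal D_\lambda}(h)\le\mathcal L_{\overline{\mathcal D}_\lambda}(h)+2\mathfrak R(\lambda)+\kappa M\epsilon+M\sqrt{\frac{\mathfrak s(\lambda\,\|\,\overline{\mathbf m})}{2m}\log\frac{|\Lambda_\epsilon|}{\delta}}.\tag{1}$$
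MSS state it with $\kappa=1$. The following result shows that $\kappa=\frac32$ is the most that can be proved.

**Proposition 1** (Appendix A). *Fix $\kappa<\frac32$ and $\delta\in(0,1)$. There are instances with the zero-one loss, a convex set $\Lambda$ and $|\Lambda_\epsilon|=1$ in which, with probability arbitrarily close to one, inequality (1) fails for some $h\in\mathcal H$ and $\lambda\in\Lambda$.*

## 4. Learning bounds

The only external result we need is the following inequality (McDiarmid, 1989). Suppose that a function $f$ of independent random variables changes by at most $a_i$ when its $i$th argument is changed. Then, for every $\eta\in(0,1)$,
$$\mathbb P\Big[f>\mathbb Ef+\sqrt{\tfrac12\textstyle\sum_ia_i^2\,\log\frac1\eta}\Big]\le\eta .$$

Let $\rho=\max_k\sup_h|\mathcal L_{\mathcal D_k}(h)-\mathcal L_{\widehat{\mathcal D}_k}(h)|$ be the largest generalization gap of a single domain. For every sample, $\rho\le M$.

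**Theorem 2.** *Fix a nonempty finite set $C\subseteq\Delta_p$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $h\in\mathcal H$, $\lambda\in\Delta_p$ and $c\in C$,*
$$\mathcal L_{\mathcal D_\lambda}(h)\le\mathcal L_{\overline{\mathcal D}_\lambda}(h)+2\mathfrak R(\lambda)+\Big(\frac M2+\rho\Big)\|\lambda-c\|_1+M\sqrt{\frac{\mathfrak s(\lambda\,\|\,\overline{\mathbf m})}{2m}\log\frac{|C|}{\delta}}.$$
*In particular, taking $C=\Lambda_\epsilon$, assertion (1) holds with $\kappa=\frac32$.*

**Proof.** For $u\in\mathbb R^p$, define
$$\Psi(u)=\sup_h\sum_ku_k\big(\mathcal L_{\mathcal D_k}(h)-\mathcal L_{\widehat{\mathcal D}_k}(h)\big),\qquad B(u)=2\mathfrak R(u)+M\sqrt{\sum_k\frac{u_k^2}{2m_k}\log\frac{|C|}\delta}.$$
The function $\Psi$ is $\rho$-Lipschitz in the $\ell_1$ norm. The function $B$ is deterministic and convex. It is also even in each coordinate, by the symmetry of the signs. Hence $B$ is continuous, nonnegative, and nondecreasing in each $|u_k|$.

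*One weight.* Fix $u$ and let $(z'_{k,i})$ be an independent copy of the sample. By Jensen's inequality and the exchangeability of $z_{k,i}$ and $z'_{k,i}$,
$$\mathbb E\Psi(u)\le\mathbb E\sup_h\sum_{k,i}\frac{u_k}{m_k}\sigma_{k,i}\big(g_h(z'_{k,i})-g_h(z_{k,i})\big)\le2\mathfrak R(u).$$
Changing $z_{k,i}$ changes $\Psi(u)$ by at most $M|u_k|/m_k$, so McDiarmid's inequality gives
$$\mathbb P[\Psi(u)>B(u)]\le\delta/|C|.\tag{2}$$

*All weights.* For $c\in C$, let $u_c$ minimize $B(u)+M\|c-u\|_1$ over $\mathbb R^p$. These vectors do not depend on the sample. By (2), with probability at least $1-\delta$, we have $\Psi(u_c)\le B(u_c)$ for all $c\in C$. On this event, for any $\lambda\in\Delta_p$, with $\lambda\wedge c$ denoting the coordinatewise minimum,
$$\begin{aligned}
\Psi(c)&\le B(u_c)+M\|c-u_c\|_1&&(\Psi\text{ is }M\text{-Lipschitz})\\
&\le B(\lambda\wedge c)+M\|c-\lambda\wedge c\|_1&&(\text{choice of }u_c)\\
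&\le B(\lambda)+\tfrac M2\|\lambda-c\|_1&&(B\text{ is monotone, and }\textstyle\sum_k\lambda_k=\sum_kc_k).
\end{aligned}$$
Since $\Psi(\lambda)\le\Psi(c)+\rho\|\lambda-c\|_1$, the theorem follows. ∎

The theorem also returns the printed term $M\epsilon$ in two ways.

- With $C=\Lambda_\epsilon$, inequality (1) holds with $\kappa=1$ on every sample with $\rho\le M/2$, outside an event of probability at most $\delta$. When $\rho<M/2$, the theorem is stronger than the printed bound.
- With $C=\Lambda_{2\epsilon/3}$, inequality (1) holds with $\kappa=1$ and no condition on $\rho$, once $|\Lambda_{2\epsilon/3}|$ replaces $|\Lambda_\epsilon|$ inside the logarithm.

MSS apply their theorem to the *agnostic loss* $\mathcal L_{\mathcal D_\Lambda}(h)=\sup_{\lambda\in\Lambda}\mathcal L_{\mathcal D_\lambda}(h)$. That conclusion needs no correction.

**Corollary 3.** *Fix $\epsilon>0$ and $\delta\in(0,1)$, and define $B$ with $C=\Lambda_\epsilon$. With probability at least $1-\delta$, for all $h\in\mathcal H$,*
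$$\mathcal L_{\mathcal D_\Lambda}(h)\le\sup_{\lambda\in\Lambda}\big\{\mathcal L_{\overline{\mathcal D}_\lambda}(h)+B(\lambda)\big\}+M\epsilon .$$

**Proof.** Since the cover is minimal, each $c\in C$ is within distance $\epsilon$ of some $\lambda_c\in\Lambda$. Apply (2) to these $|C|$ points. Every $\lambda\in\Lambda$ is within distance $2\epsilon$ of some $\lambda_c$. As the loss lies in $[0,M]$,
$$\mathcal L_{\mathcal D_\lambda}(h)\le\mathcal L_{\mathcal D_{\lambda_c}}(h)+\tfrac M2\|\lambda-\lambda_c\|_1\le\mathcal L_{\overline{\mathcal D}_{\lambda_c}}(h)+B(\lambda_c)+M\epsilon.\qquad∎$$

This is the strongest of the three agnostic bounds displayed by MSS. The other two follow by maximizing the terms separately. Their corollary for an arbitrary target $\mathcal D$ follows from $\mathcal L_{\mathcal D}(h)\le\mathcal L_{\mathcal D_\lambda}(h)+M\ell_1(\mathcal D,\mathcal D_\lambda)$.

## 5. Algorithm

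The convergence theorem of MSS is correct as printed. For completeness, we record a short proof, assembled from known ideas: the regret bound of Zinkevich (2003), its use for stochastic saddle points (Nemirovski et al., 2009), and comparison with a fixed minimizer, as in Soma et al. (2022). The minimax theorem is not needed.

Let $\mathcal W$ and $\Lambda$ be convex compact sets whose elements have Euclidean norm at most $R_{\mathcal W}$ and $R_\Lambda$. Let $\mathsf L(w,\lambda)$ be convex in $w$ and linear in $\lambda$, with partial gradients of norm at most $G_w$ and $G_\lambda$. Let $a_t$ and $b_t$ be estimates of these gradients at $(w_t,\lambda_t)$ that, given the past, are unbiased with variances at most $\sigma_w^2$ and $\sigma_\lambda^2$.

Set $A_w=\sqrt{\sigma_w^2+G_w^2}$ and $A_\lambda=\sqrt{\sigma_\lambda^2+G_\lambda^2}$. With $\Pi$ denoting Euclidean projection, the algorithm Stochastic-AFL iterates
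$$w_{t+1}=\Pi_{\mathcal W}(w_t-\gamma_wa_t),\qquad\lambda_{t+1}=\Pi_\Lambda(\lambda_t+\gamma_\lambda b_t),$$
where $\gamma_w=2R_{\mathcal W}/(A_w\sqrt T)$ and $\gamma_\lambda=2R_\Lambda/(A_\lambda\sqrt T)$. It returns $w^A=\frac1T\sum_{t=1}^Tw_t$. Each round costs two gradient estimates, two vector updates and two projections.

**Theorem 4.** *Let $F(w)=\max_{\lambda\in\Lambda}\mathsf L(w,\lambda)$, and let $w^*$ minimize $F$ over $\mathcal W$. Then*
$$\mathbb E\,F(w^A)-F(w^*)\le\frac{2R_{\mathcal W}A_w+R_\Lambda(2A_\lambda+\sigma_\lambda)}{\sqrt T}\le\frac{3R_{\mathcal W}A_w+3R_\Lambda A_\lambda}{\sqrt T}.$$

**Proof.** For the analysis, run one additional round. Projections are nonexpansive, so
$$2\gamma_w\langle a_t,w_t-w^*\rangle\le\|w_t-w^*\|^2-\|w_{t+1}-w^*\|^2+\gamma_w^2\|a_t\|^2 .$$
Sum over $t=1,\dots,T$ and use $\mathbb E\|a_t\|^2\le A_w^2$ and $\|w_1-w^*\|\le2R_{\mathcal W}$. Doing the same for $\lambda$, where the bound on the sum is independent of the comparison point, gives
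$$\mathbb E\sum_t\langle a_t,w_t-w^*\rangle\le2R_{\mathcal W}A_w\sqrt T,\qquad\mathbb E\max_\lambda\sum_t\langle b_t,\lambda-\lambda_t\rangle\le2R_\Lambda A_\lambda\sqrt T.\tag{3}$$
Let $\xi_t=\nabla_\lambda\mathsf L(w_t,\lambda_t)-b_t$. By convexity in $w$ and linearity in $\lambda$,
$$\begin{aligned}
T\big(F(w^A)-F(w^*)\big)&\le\max_\lambda\sum_t\big(\mathsf L(w_t,\lambda)-\mathsf L(w^*,\lambda_t)\big)\\
&\le\sum_t\langle\nabla_w\mathsf L(w_t,\lambda_t),w_t-w^*\rangle+\max_\lambda\sum_t\langle b_t,\lambda-\lambda_t\rangle+R_\Lambda\Big\|\sum_t\xi_t\Big\|-\sum_t\langle\xi_t,\lambda_t\rangle .
\end{aligned}$$
By unbiasedness, (3) bounds the expectations of the first two terms, and the last term has mean zero. The $\xi_t$ are martingale differences, so $\mathbb E\|\sum_t\xi_t\|\le(\sum_t\mathbb E\|\xi_t\|^2)^{1/2}\le\sigma_\lambda\sqrt T$. ∎

## 6. Conclusion

The uniform learning bound for AFL follows from the classical bound for one weight, applied at one minimizer per point of the cover. This gives the covering term $\frac32M\epsilon$, whose constant cannot be lowered. The guarantees of MSS for the agnostic loss and for Stochastic-AFL hold as published.

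## Appendix A. Proof of Proposition 1

The idea is to move one unit of unnormalized weight after seeing the sample. The move has $\ell_1$ length $2$. It raises $\Psi$ by almost $2$ and lowers $2\mathfrak R$ by almost $1$, which gives the ratio $\frac32$.

Fix an integer $r\ge3$ so large that
$$3-\frac4r-\frac{\sqrt3+\sqrt{2\log(1/\delta)}}{\sqrt r}>2\kappa,\tag{4}$$
and put $q=2/r$. The instances are indexed by an integer $n$. All $o(1)$ terms refer to $n\to\infty$ with $r$ fixed, and random ones tend to zero in probability.

**Domains.** There are three kinds of domains:

- $r$ *selectors*, numbered $1,\dots,r$;
- for each string $j\in\{0,1\}^r$, a *block* $K_j$ of $rn$ domains;
- a *reserve* $K_*$ of $rn$ domains.

Domain $k$ generates the input $(k,x)$, with $x$ uniform on $[0,1)$, and the label $0$. We take $m_k=1$ and write $x_k$ for the value observed. Under the zero-one loss, $M=1$ and a binary classifier is a family of functions $g_k\colon[0,1)\to\{0,1\}$, where $g_k(x)$ is both the prediction and the loss at $(k,x)$.

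**Hypotheses.** Let $I_0=[0,\frac12)$ and $I_1=[\frac12,1)$. A classifier has *type* $j$ if:

- for each selector $i$, the function $g_i$ has finitely many zeros, all in $I_{j_i}$;
- for $k$ in a block other than $K_j$, the function $g_k$ has finitely many zeros;
- for $k\in K_j$, we have $g_k(x)=1_{x<q}$;
- for $k\in K_*$, we have $g_k(x)=1_{x\ge q}$.

Let $\mathcal H$ consist of all classifiers of all types.

**Weights.** Let $v^0$ give weight $2/r$ to each selector, $1/n$ to each domain in a block, and $0$ to the reserve. Its total weight is $W=2+r2^r$. Set
$$\epsilon=2/W,\qquad\Lambda=\{\lambda\in\Delta_p:\|\lambda-v^0/W\|_1\le\epsilon\}.$$
Then $\Lambda$ is convex and $|\Lambda_\epsilon|=1$.

A *transfer from* $K_s$ is a vector $v$ obtained from $v^0$ by setting $n$ coordinates in $K_s$ to $0$ and $n$ coordinates in $K_*$ to $1/n$. Every transfer satisfies $v/W\in\Lambda$. Define $\Psi$ and $B$ as in Section 4, with $|C|=1$. Both are positively homogeneous, so (1) fails at $\lambda=v/W$ whenever $\Psi(v)-B(v)>2\kappa$.

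**Some transfer has a large gap.** Call a domain $k$ *low* if $x_k<q$. By the law of large numbers, the reserve and each of the $2^r$ blocks contain $(2+o(1))n$ low domains. Let $s$ be the string with $x_i\in I_{s_i}$ for every selector $i$. With probability tending to one, there is a transfer $v$ from $K_s$ that changes only the weights of low domains.

Take the classifier of type $s$ whose functions on the selectors and on the other blocks vanish exactly at the observed points. Its weighted gap has three parts.

- On the selectors and the other blocks, the expected loss is $1$ and the observed loss is $0$. They contribute their total weight, $W-r$.
- On $K_s$, the weighted expected loss is $q(r-1)=2-q$ and the weighted observed loss is $1+o(1)$. The block contributes $1-q+o(1)$.
- On the chosen reserve domains, the expected loss is $1-q$ and the observed loss is $0$. They contribute $1-q$.

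Therefore
$$\Psi(v)\ge W-r+2-\frac4r-o(1).\tag{5}$$

**Every transfer has a small bound.** Now fix any string $s$ and any transfer $v$ from $K_s$. The expectation defining $\mathfrak R(v)$ is over a fresh sample $(x_k)$ and signs $(\sigma_k)$. Let $P$ be the number of selectors with $\sigma_i=1$. Let $X_j$ be the number of selectors with $\sigma_i=-1$ and $x_i\notin I_{j_i}$.

Maximizing separately on each domain, the largest value of $\sum_kv_k\sigma_kg_k(x_k)$ among classifiers of type $j$ is $\frac2r(P-X_j)+Y_j$, where
$$Y_j=\sum_{j'\ne j}\sum_{k\in K_{j'}}v_k1_{\sigma_k=1}+\sum_{k\in K_j}v_k\sigma_k1_{x_k<q}+\sum_{k\in K_*}v_k\sigma_k1_{x_k\ge q}.$$
The mean of $Y_j$ is half the weight of the blocks other than $K_j$:
$$\mathbb EY_j=\tfrac12\big(W-r-3+1_{j=s}\big).$$
Its variance is at most $W/n$, since it is a sum of at most $Wn$ independent terms bounded by $1/n$ in absolute value. Hence $\mathbb E\max_j|Y_j-\mathbb EY_j|\le2^r\sqrt{W/n}=o(1)$, uniformly over transfers. Using $\mathbb EP=r/2$,
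$$2\mathfrak R(v)\le W-r-1+\mathbb E\max_j\Big(1_{j=s}-\frac{4X_j}r\Big)+o(1).$$

The terms with $j\ne s$ are nonpositive, so the maximum is at most $|1-4X_s/r|$. Since $X_s$ is binomial with parameters $r$ and $\frac14$, the expectation of this quantity is at most $\sqrt{3/r}$. Also, $\sum_kv_k^2=4/r+r2^r/n$. Thus, uniformly over transfers,
$$B(v)\le W-r-1+\frac{\sqrt3+\sqrt{2\log(1/\delta)}}{\sqrt r}+o(1).\tag{6}$$

Inequality (6) is deterministic and holds for every transfer, so it applies to the one chosen in (5). By (4), that transfer satisfies $\Psi(v)-B(v)>2\kappa$ with probability tending to one. ∎
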